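\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{An Elementary Proof of the Regret Floor for Card Fraud Detection}\\
\vspace{0.25em}
\large Fair Coins in Place of Information Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A card authorization system learns from labels that may be late, unreported, wrong, or suppressed by its own declines. Dhama (2026) states a minimax regret lower bound that combines these four impairments in one product. As printed, the bound can exceed the horizon $T$, which regret cannot, so it must be capped at $T$. We prove the capped bound for all parameter values, with constant $1/128$. The proof uses one coin-tossing construction and a fourth-moment estimate. It needs no information theory and no earlier regret bound.

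We take the impairment rates to be aggregate rates, as that paper defines and describes them. This is essential. If every label is additionally required to pass through the same memoryless channel, even the capped bound is false. For that narrower model we give counterexamples and prove a corrected bound.
\end{abstract}

\section{Introduction}

Whether a card payment was fraudulent is discovered, if at all, long after it is authorized. Dhama~\cite{dhama} describes the resulting feedback by four quantities:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item \textbf{Delay:} the waiting times for labels add up to $D$;
\item \textbf{Censorship:} a fraction $\bar\gamma$ of labels go unreported;
\item \textbf{Corruption:} the two label values are flipped at rates $\eps_{10}$ and $\eps_{01}$;
\item \textbf{Declines:} a fraction $\bar\delta$ of transactions are refused and yield no label.
\end{enumerate}
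The main theorem of~\cite{dhama} asserts that, with $K=3$ actions, $N$ reference policies and $T$ rounds, the minimax regret is at least a universal constant times
\begin{equation}\label{eq:psi}
\Psi:=\sqrt{\frac{(KT+D)\log N}{(1-\bar\gamma)(1-\bar\delta)(1-\eps_{10}-\eps_{01})^2}}.
\end{equation}
Our question is the following.
\begin{quote}
\emph{How little is needed to prove this bound in full?}
\end{quote}

\subsection{Why a new proof is needed}

The argument in~\cite{dhama} has four ingredients: a packing of $N$ environments, an imported lower bound for delayed feedback, estimates of information contraction, and the method of Fano or Assouad. The step that combines them is not carried out.

The statement also needs a repair. Losses lie in $[0,1]$, so regret is at most $T$, whereas $\Psi\to\infty$ as $\eps_{10}+\eps_{01}\to1$. The printed inequality is therefore false without a restriction on the parameters. We replace $\Psi$ by $\min\{T,\Psi\}$, which changes nothing when $\Psi\le T$.

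\subsection{Main contributions}

\paragraph{1. A short and complete proof.}
We show that censorship, corruption and declines each \emph{add} a term to the regret. A one-line inequality then turns the sum into the product in~\eqref{eq:psi}. No divergence is computed.

\paragraph{2. The scope of the product formula.}
We show that the formula fails for a fixed memoryless channel, and we prove a substitute. These results are not used in the main proof.

\subsection{Roadmap}

Section~\ref{sec:related} credits earlier ideas, and Section~\ref{sec:model} fixes the model. The theorem and its entire proof are in Section~\ref{sec:main}. Section~\ref{sec:hetero} compares heterogeneous and homogeneous corruption, with proofs in the appendix. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss what follows.

\section{Related Work}\label{sec:related}

\paragraph{Online learning.}
Lower bounds from fair random labels are classical~\cite{cb97}. We follow Ben-David, P\'al and Shalev-Shwartz~\cite{bps}, who divide the horizon among several contexts and apply Khintchine's inequality to each.

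\paragraph{Delayed feedback.}
Holding the outcome fixed for as long as its feedback is delayed is the standard way to prove delay lower bounds~\cite{wo,lsz}. We use this device directly.

\paragraph{Noisy labels.}
Resler and Mansour~\cite{rm} prove a lower bound of order $\min\{T,s^{-1}\sqrt{T\log N}\}$ when the experts' losses are flipped independently with probability $(1-s)/2$. For variable noise, they hide the best expert's advantage in the noisiest rounds. Our treatment of unreliable rounds is a version of that idea. Error floors proportional to the noise rate are also known in batch learning, for malicious noise~\cite{kl} and for instance-dependent noise~\cite{ig}.

\paragraph{One-sided feedback.}
Observing labels only for accepted items is the apple tasting problem~\cite{hll}. We need none of its theory, because in our construction a decline is costly in itself.

\paragraph{Positioning of this paper.}
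The model and the formula~\eqref{eq:psi} are due to~\cite{dhama}, and we know of no other proof of the bound. What we add is a single construction that handles all four impairments, the reduction of the product to a sum, and the results of Section~\ref{sec:hetero}.

\section{The Card Authorization Problem}\label{sec:model}

\subsection{Transactions, actions and losses}

In round $t=1,\dots,T$ the environment chooses a context $x_t\in\mathbb R^d$ and a hidden label $y_t\in\{0,1\}$, where $1$ means fraud. The algorithm sees $x_t$ and chooses an action $a_t$, possibly at random. The losses are
\[
\ell_t(\textsf{approve})=\ell^{\rm FN}(x_t)\,y_t,\qquad
\ell_t(\textsf{challenge})=\ell^{\rm CH}(x_t),\qquad
\ell_t(\textsf{decline})=\ell^{\rm FP}(x_t)\,(1-y_t),
\]
where the three cost functions are known and take values in $[0,1]$. The regret against a class $\cP$ of $N$ policies is
\[
\Reg_T=\sum_{t=1}^T\E\,\ell_t(a_t)-\min_{\pi\in\cP}\sum_{t=1}^T\E\,\ell_t(\pi(x_t)).
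\]

\subsection{The four impairments}

Each transaction has a delay $\tau_t\in\{0,1,\dots\}$ and a report $\tilde y_t\in\{0,1\}$. The report is delivered at the end of round $t+\tau_t$, unless it is censored or the transaction was declined. Infinite delays are also permitted in~\cite{dhama}; we count them as censorship, so that the adversary cannot withhold labels for free.

\begin{definition}[Admissible environment]\label{def:adm}
An environment is admissible for $(D,\bar\gamma,\eps_{10},\eps_{01})$ if
\[
\sum_{t}\tau_t=D,\qquad \frac1T\sum_t\Prob(\text{report $t$ is censored}\mid x_t)=\bar\gamma,
\]
and in every round $\Prob(\tilde y_t=0\mid y_t=1)=\eps_{10}$ and $\Prob(\tilde y_t=1\mid y_t=0)=\eps_{01}$.
\end{definition}

As in~\cite{dhama}, the corruption rates are parameters of the environment and are conditioned on $y_t$ alone. Sections~4.3 and~5 of that paper describe the rates in its theorem as aggregates. One issuer suffices for our proof, so we omit the issuer index.

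\begin{definition}[Decline rate]
The decline rate of an algorithm in an environment is $\bar\delta=\frac1T\sum_t\Prob(a_t=\textsf{decline})$.
\end{definition}

We write $\eps=\eps_{10}+\eps_{01}$ and $s=1-\eps$. Logarithms are to base $2$, which only strengthens the lower bounds. A positive number divided by zero is $\infty$.

\section{Main Result: The Minimax Lower Bound}\label{sec:main}

\subsection{Lower bound}

\begin{theorem}[Regret floor]\label{thm:main}
Let $T\ge1$, $N\ge2$ and $D\ge0$ be integers, let $\bar\gamma\in[0,1]$, and let $\eps_{10},\eps_{01}\ge0$ satisfy $\eps<1$. There are constant costs and a class of $N$ policies such that every algorithm, in some admissible environment, has
\[
\Reg_T\;\ge\;\frac1{128}\min\left\{T,\ \sqrt{\frac{(KT+D)\log N}{(1-\bar\gamma)(1-\bar\delta)(1-\eps_{10}-\eps_{01})^2}}\right\}.
\]
Here $K=3$, and $\bar\delta$ is the algorithm's decline rate in that environment.
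\end{theorem}

\begin{remark}[Interpretation]
The decline rate depends on the algorithm, so we state the bound for each algorithm separately. The $\inf\sup$ form follows by taking the infimum over algorithms with a prescribed decline rate. The policy class is part of the hard instance, as it must be: if $N$ policies nearly coincide, following any one of them gives negligible regret.
\end{remark}

\subsection{Proof intuition}

Rounds with reliable reports take their labels from coins that are replaced before any report about them arrives. All other rounds share one coin, which is never reported. The algorithm therefore faces a fair bet in every round, and it pays extra whenever it declines. The best policy profits from the imbalance of the coins.

\subsection{Proof of Theorem~\ref{thm:main}}

We use two elementary inequalities. First, a linear combination $Z$ of independent fair signs satisfies Khintchine's inequality
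\begin{equation}\label{eq:kh}
\E|Z|\ge\sqrt{\E Z^2/3}.
\end{equation}
Indeed, $\E Z^4\le3(\E Z^2)^2$ by expansion, and $\E Z^2\le(\E|Z|)^{2/3}(\E Z^4)^{1/3}$ by H\"older's inequality. Second, for $A>0$ and $r\in[0,1]$,
\begin{equation}\label{eq:sum}
\min\{T,A/r\}\le\min\{T,A\}+(1-r)T.
\end{equation}
To see this, call the left side $M$ and write $M=rM+(1-r)M$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: The environments.}
Take $\ell^{\rm FN}=\frac12$, $\ell^{\rm CH}=\frac14$ and $\ell^{\rm FP}=1$. Put
\[
m=\lfloor\log N\rfloor,\qquad L=\lfloor D/T\rfloor+1,\qquad n=\lceil T/(mL)\rceil,\qquad q=(1-\bar\gamma)s.
\]
Fix delays $\tau_t\in\{L-1,L\}$ with sum $D$. Cut the horizon into $mn$ intervals $B_{jk}$, with $j\le m$ and $k\le n$, each of length at most $L$ and possibly empty. Let $T_j=\sum_k|B_{jk}|$.

An environment is specified by a vector $\sigma$ of signs: one sign $\sigma_{jk}$ for each interval, and one more sign $\sigma_0$. In round $t\in B_{jk}$, make three fresh independent draws. Choose a fair sign $u_t$, mark the round \emph{censored} with probability $\bar\gamma$, and mark it \emph{garbled} with probability $\eps$. The round is unmarked with probability $q$. Set
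\[
x_t=u_t\,j,\qquad
1-2y_t=\begin{cases}u_t\,\sigma_{jk}&\text{if the round is unmarked},\\ u_t\,\sigma_0&\text{otherwise}.\end{cases}
\]
In a garbled round, $\tilde y_t$ is an independent Bernoulli$(\eps_{01}/\eps)$ bit. Otherwise $\tilde y_t=y_t$.

For each fixed $\sigma$, the factor $u_t$ makes $y_t$ a fair bit independent of the marks. The corruption rates are therefore exactly $\eps_{10}$ and $\eps_{01}$, also among uncensored reports. Censorship is independent of $x_t$. Thus every $\sigma$ gives an admissible environment.

\medskip\noindent\textbf{Step 2: The algorithm's loss.}
Draw $\sigma$ uniformly, and condition on all other randomness, including the algorithm's. No delivered report depends on $\sigma_0$, and no report from an interval arrives before the last decision in that interval. So $a_t$ is a function of the signs of earlier intervals, and $y_t$ is a fair bit independent of those signs. Against a fair bit, approving and challenging cost $\frac14$ on average, and declining costs $\frac12$. Hence the algorithm's total expected loss, averaged over $\sigma$, is
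\[
\tfrac T4+\tfrac T4\,\E_\sigma\bar\delta .
\]

\medskip\noindent\textbf{Step 3: The best policy's loss.}
For $\theta\in\{\pm1\}^m$, let $\pi_\theta$ approve the contexts $\theta_j\,j$, for $j\le m$, and challenge all others. Let $\cP$ be any class of $N$ policies containing these $2^m$.

Fix $\sigma$. In round $t\in B_{jk}$, the policy $\pi_\theta$ approves when $u_t=\theta_j$, which has probability $\frac12$. It then loses $\frac14-\frac14(1-2y_t)$, and otherwise it loses $\frac14$. Its total expected loss is therefore
\[
\frac T4-\frac18\sum_j\theta_jZ_j,\qquad\text{where}\quad Z_j=q\sum_k|B_{jk}|\,\sigma_{jk}+(1-q)\,T_j\,\sigma_0 .
\]
So the best policy loses at most $\frac T4-\frac18\sum_j|Z_j|$. Two applications of Cauchy--Schwarz, followed by $n\ge1$, give
\[
\E_\sigma Z_j^2\ \ge\ T_j^2\Big(\frac{q^2}n+(1-q)^2\Big)
\ \ge\ \frac{T_j^2}5\Big(\frac q{\sqrt n}+2(1-q)\Big)^2
\ \ge\ \frac{T_j^2}5\Big(\frac1{\sqrt n}+1-q\Big)^2 .
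\]
By~\eqref{eq:kh}, $\sum_j\E_\sigma|Z_j|\ge\frac T4\big(n^{-1/2}+1-q\big)$.

\medskip\noindent\textbf{Step 4: From the sum to the product.}
Steps 2 and 3 show that
\[
\E_\sigma\big[\Reg_T-\tfrac T4\bar\delta\,\big]\ \ge\ \tfrac T{32}\big(n^{-1/2}+1-q\big).
\]
Let $A=\sqrt{(3T+D)\log N}$. If $n=1$, then $T/\sqrt n=T$. Otherwise $n\le2T/(mL)$. In that case $T^2/n\ge TLm/2\ge A^2/16$, because $4TL\ge3T+D$ and $2m\ge\log N$. Hence some $\sigma$ satisfies
\begin{equation}\label{eq:add}
\Reg_T\ \ge\ \frac{\min\{T,A\}}{128}+\frac{(1-q)T}{32}+\frac{\bar\delta\,T}{4}.
\end{equation}
Put $r=q(1-\bar\delta)$. Since $1-r\le(1-q)+\bar\delta$, inequalities~\eqref{eq:sum} and~\eqref{eq:add} give $\Reg_T\ge\frac1{128}\min\{T,A/r\}$. Finally $r\le s\sqrt{(1-\bar\gamma)(1-\bar\delta)}$, so $A/r\ge\Psi$.
\end{proof}

\begin{remark}[Exogenous suppression]
One might instead read $\bar\delta$ as the rate at which an outside rule removes outcomes at random. The same proof applies. Add a third mark with that probability, treat it like censorship, and multiply $q$ by $1-\bar\delta$.
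\end{remark}

\subsection{An operational corollary}

\begin{corollary}[Linear floor]\label{cor:lin}
In the setting of Theorem~\ref{thm:main}, every algorithm has $\Reg_T\ge\frac T{32}\max\{\bar\gamma,\eps\}$ in some admissible environment.
\end{corollary}

\begin{proof}
Use $1-q\ge\max\{\bar\gamma,\eps\}$ in~\eqref{eq:add}.
\end{proof}

\section{Issuer Heterogeneity}\label{sec:hetero}

Step~2 conditions on the marks, so the proof is unchanged if the algorithm sees them in advance. The four combinations of marks can then be viewed as four issuers. Each issuer has its own memoryless reporting channel, and $\bar\gamma,\eps_{10},\eps_{01}$ are the averages weighted by expected volume. The construction thus realizes a scenario described in~\cite{dhama}, in which an attack is placed where reporting is weakest.

The proof outline in~\cite{dhama}, however, sends all labels through one channel matrix. This suggests a narrower model.

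\begin{definition}[Homogeneous corruption]
Corruption is homogeneous if each $\tilde y_t$ is obtained from $y_t$ by a flip with probability $\eps_{10}$ or $\eps_{01}$, according to the value of $y_t$, using fresh independent randomness. The strength of this channel is
\[
\kappa:=\frac{s^2}{1-(\eps_{10}-\eps_{01})^2}\in[s^2,1].
\]
\end{definition}

No proof of the product bound is possible in that model.

\begin{proposition}[Failure of the product bound]\label{prop:upper}
Suppose that corruption is homogeneous, $\bar\gamma=0$ and $N=2$. For any costs, any two policies and any $\rho\in(0,1]$, some algorithm guarantees
\[
\Reg_T\le\rho T+\sqrt{D+3T/(\rho\kappa)} .
\]
In particular, if $T$ is a perfect square, then $\Reg_T\le4T^{5/6}$ is achievable in each of the following cases, although $\min\{T,\Psi\}=T$:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\eps_{10}=\eps_{01}$, $s=T^{-1/4}$ and $D=T^{3/2}$;
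\item $\eps_{01}=0$, $s=T^{-1/2}$ and $D=0$.
\end{enumerate}
\end{proposition}

Case (a) shows that the factor $s^{-2}$ cannot multiply $D$. Case (b) shows that $s^2$ understates the strength of an asymmetric channel. Correcting these two points is enough.

\begin{proposition}[Lower bound for homogeneous corruption]\label{prop:lower}
With the parameters, costs and policies of Theorem~\ref{thm:main}, every algorithm has
\[
\Reg_T\ \ge\ \frac1{512}\min\left\{T,\ \sqrt{\frac{(KT/\kappa+D)\log N}{(1-\bar\gamma)(1-\bar\delta)}}\right\}
\]
in some admissible environment with homogeneous corruption.
\end{proposition}

For symmetric noise and $D=O(T)$, this agrees with Theorem~\ref{thm:main} up to a constant.

\section{Discussion}\label{sec:discussion}

\subsection{Implications}

By Corollary~\ref{cor:lin}, fixed positive aggregate rates allow linear regret. For fixed $N$ and rates, and $D=o(T^2)$, the product formula is then a valid floor but not the minimax rate. Its derivatives should therefore not be read as the returns to competing investments. Those returns depend on where reporting fails as well as on how often.

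\subsection{What is and is not claimed}

We prove the main bound of~\cite{dhama} for aggregate rates and all parameter values, with the necessary cap at $T$. We do not prove it without the cap, or with homogeneous corruption imposed, because both of those statements are false. We do not claim that Proposition~\ref{prop:lower} is tight, and we do not address the other propositions of~\cite{dhama}.

\section{Conclusion}\label{sec:conclusion}

The regret floor for card authorization follows from the expected imbalance of fair coins. Delay lets the adversary reuse a coin for one interval, unreliable reporting lets it reuse a coin throughout, and declines are charged directly. These effects add, and their sum dominates the capped product.

\appendix

\section{Appendix: Proofs for Homogeneous Corruption}

Let $\mu=\eps_{01}+s/2$. Under homogeneous corruption,
\[
\E[\tilde y_t\mid y_t]=\mu+s\big(y_t-\tfrac12\big),\qquad 4\mu(1-\mu)=s^2/\kappa .
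\]

\subsection{Proof of Proposition~\ref{prop:upper}}

We combine three standard devices: forced exploration, unbiased noise correction (as in~\cite{rm}), and comparison with an undelayed learner (as in~\cite{jgs}).

\paragraph{The algorithm.}
Call the policies $\pi_0$ and $\pi_1$. Let $g_t$ be the loss of $\pi_1$ minus that of $\pi_0$ in round $t$, averaged over any randomization in the policies. Then $|g_t|\le1$ and $g_t=\alpha_t+\beta_t(y_t-\frac12)$, where $\alpha_t$ and $\beta_t$ are known from $x_t$ and $|\beta_t|\le2$. Draw independent Bernoulli$(\rho)$ bits $e_t$, and put
\[
\hat g_t=\alpha_t+\beta_t\,e_t\,\frac{\tilde y_t-\mu}{\rho s},\qquad U_t=\{i<t:\ i+\tau_i\ge t\}.
\]
Let $\Pi$ denote projection onto $[0,1]$. For $\eta>0$, define
\[
p_t=\Pi\Big(\tfrac12-\eta\sum_{i<t,\ i\notin U_t}\hat g_i\Big),\qquad
p_t'=\Pi\Big(\tfrac12-\eta\sum_{i<t}\hat g_i\Big).
\]
If $e_t=1$, the algorithm approves. Otherwise it follows $\pi_1$ with probability $p_t$ and $\pi_0$ with probability $1-p_t$. Since nothing is censored, $p_t$ can be computed in round $t$. For $p\in\{0,1\}$, the regret against $\pi_p$ is at most $\rho T+\E\sum_t(p_t-p)g_t$.

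\paragraph{The estimates.}
The two values of $\E[(\tilde y_t-\mu)^2\mid y_t]$ average to $\mu(1-\mu)$, so each is at most $s^2/(2\kappa)$. Given the past and $(x_t,y_t,\tau_t)$, the estimate $\hat g_t$ therefore has mean $g_t$ and variance at most $V:=2/(\rho\kappa)$.

\paragraph{The undelayed learner.}
The point $p_t'$ minimizes $R(p)+p\sum_{i<t}\hat g_i$ over $[0,1]$, where $R(p)=(p-\frac12)^2/(2\eta)$. For such minimizers, \cite[Lemma~2.3]{ss} states that
\[
\sum_t(p_t'-p)\hat g_t\le R(p)-R(p_1')+\sum_t(p'_t-p'_{t+1})\hat g_t .
\]
Since $|p'_t-p'_{t+1}|\le\eta|\hat g_t|$, taking expectations gives
\[
\E\sum_t(p_t'-p)g_t\le\frac1{8\eta}+\eta T(1+V).
\]

\paragraph{The cost of delay.}
Whether $i\in U_t$ is determined by $\tau_i$, so the variables $\1\{i\in U_t\}(\hat g_i-g_i)$ are martingale differences in $i$. Hence
\[
\E|p_t-p_t'|\le\eta\,\E\Big|\sum_{i\in U_t}\hat g_i\Big|
\le\eta\Big(\E|U_t|+\sqrt{V\,\E|U_t|}\Big)\le\eta\big(2\E|U_t|+V\big).
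\]
Also $\sum_t|U_t|\le D$. Let $X=D+3T/(\rho\kappa)$, so that $X\ge D+T(1+V)$. Adding the bounds gives $\Reg_T\le\rho T+1/(8\eta)+2\eta X$. The choice $\eta=1/(4\sqrt X)$ proves the first claim.

\paragraph{The two cases.}
In (a), $\kappa=T^{-1/2}$. In (b), $\kappa=s/(2-s)\ge T^{-1/2}/2$. With $\rho=T^{-1/6}$, both cases have $X\le7T^{5/3}$, so $\Reg_T\le4T^{5/6}$. Both also have $\Psi^2\ge(3T+D)/s^2\ge T^2$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Keep $m$, $A$ and the delays from Section~\ref{sec:main}, and let $A_\kappa=\sqrt{T\log N/\kappa}$.

\paragraph{Delay and censorship.}
Use the environments of Step~1 with no garbling, so that $q=1-\bar\gamma$, and pass every report through the homogeneous channel. Steps 2--4 are unchanged. By~\eqref{eq:add}, some environment has
\begin{equation}\label{eq:first}
\Reg_T\ge\tfrac1{128}\big(\min\{T,A\}+\bar\gamma T\big)+\tfrac18\bar\delta T .
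\end{equation}

\paragraph{Corruption.}
Here we use Assouad's method and standard facts about divergences~\cite[Chapter~2]{tsy}. Let $h=\lceil T/m\rceil$ and $\Delta=\frac14\min\{1,(h\kappa)^{-1/2}\}$. Fix a sequence of contexts in $\{1,\dots,m\}$ that uses each at most $h$ times. For $\theta\in\{\pm1\}^m$, draw independent labels with $\E[1-2y_t]=\Delta\theta_{x_t}$, and censor independently at rate $\bar\gamma$.

At context $j$, approving costs $(1-\Delta\theta_j)/4$ on average, challenging costs $1/4$, and declining costs $(1+\Delta\theta_j)/2$. Put $\hat\theta_t=1$ if the algorithm approves and $\hat\theta_t=-1$ otherwise. Since $\Delta\le\frac14$, its expected loss in round $t$ exceeds that of $\pi_\theta$ by at least
\[
\tfrac\Delta4\,\Prob(\hat\theta_t\ne\theta_j)+\tfrac18\,\Prob(a_t=\textsf{decline}).
\]

Now draw $\theta$ uniformly. Among all $T$ reports, delivered or not, only those at context $j$ depend on $\theta_j$. Given $\theta_j$, they are independent Bernoulli$(\mu-\theta_js\Delta/2)$ bits, each with $\chi^2$-divergence $\kappa\Delta^2$ from Bernoulli$(\mu)$. Their joint law thus has $\chi^2$-divergence at most
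\[
(1+\kappa\Delta^2)^h-1\le e^{1/16}-1<\tfrac14
\]
from the product of Bernoulli$(\mu)$ laws. Total variation is at most $\frac12\sqrt{\chi^2}$, so the laws for $\theta_j=1$ and $\theta_j=-1$ are within total variation $\frac12$ of each other. Any guess of $\theta_j$ is therefore wrong with probability at least $\frac14$. Hence some $\theta$ has
\begin{equation}\label{eq:second}
\Reg_T\ge\tfrac1{16}T\Delta+\tfrac18\bar\delta T\ge\tfrac1{128}\min\{T,A_\kappa\}+\tfrac18\bar\delta T .
\end{equation}
The last step holds because either $h=1$ and $\Delta=\frac14$, or $h\le4T/\log N$.

\paragraph{Combining the bounds.}
Use whichever of~\eqref{eq:first} and~\eqref{eq:second} has the larger first term. The quantity $A'=\sqrt{(3T/\kappa+D)\log N}$ is at most $2(A+A_\kappa)$, so
\[
\Reg_T\ge\tfrac1{512}\big(\min\{T,A'\}+(\bar\gamma+\bar\delta)T\big).
\]
Apply~\eqref{eq:sum} with $r=(1-\bar\gamma)(1-\bar\delta)$, and use $1-r\le\bar\gamma+\bar\delta$ and $r\le\sqrt r$. \qed

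\end{document}
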